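# A Sharp Speed-Limit Threshold for Best-Response Routing of Multi-Commodity Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch and Khandekar showed that uncoordinated agents can minimize congestion quickly if links post exponential prices and every flow obeys multiplicative speed limits. Their flows may grow about $4H$ times faster than they may shrink, where $H$ is the path length. This reverses the priorities of TCP, but the asymmetry was not shown to be necessary.

We determine the asymmetry needed by *fully greedy* agents, who in every round take the cheapest flow that the limits permit, with no inertia. Let $R$ be the ratio of the upward rate to the downward rate. For suitably steep prices and small steps, there is a threshold at $H=R+1$.

- If $R\ge1$ and $H$ is below $R+1$ by any fixed factor, every run comes within $\epsilon$ of the best $H$-hop congestion in $\tilde O(R)$ rounds and stays there. Loads are normalized to start at most 1.
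- If $R\ge4$ and $H$ is above $R+1$ by any fixed factor, there are instances with $H$-hop paths on which congestion stays *forever* an arbitrary constant factor above the optimum.

The second result gives auxiliary agents prescribed routes, and assumes that identical agents break ties alike. Doubling the path length removes the first restriction. Rules with $R\le4$ that at most halve a flow per round, including symmetric rules, fail on an acyclic network of poly-logarithmic size in which only one agent has a choice.

## 1 Introduction

A network cannot dictate which program its users run. It can post prices on links, and it can police how fast each user's traffic changes. This paper asks which such regulations lead self-interested users to a near-optimal routing.

### 1.1 Fully greedy agents

Awerbuch and Khandekar [AK09] gave a stateless algorithm for concurrent multi-commodity flow with convergence time $\tilde O(H)$. They drew a design lesson from it: flow control should be far more permissive about increases than about decreases.

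For cooperative agents, no lower bound can support this lesson. Such agents can always decrease more slowly than the rule requires. The question has content only for agents who use all the freedom that the rule leaves them. We therefore study exact best response within the speed limits. Unlike the procedure of [AK09], our agents need not withdraw flow proportionally from all their paths, and they do not wait for a minimum profit before moving.

The network uses the two mechanisms of [AK09].

**Routing metric.** The price of an edge is exponential in its load.

**Flow control mechanism.** In one round, an agent may multiply its flow on an edge by at most $1+\beta$ and by no less than $\gamma$. A small allowance lets it start using a new edge. The number $R$ of maximal decreases that undo one maximal increase is the *asymmetry* of the rule.

We show that $R$ acts as a horizon. Greedy agents do as well as any routing with fewer than $R+1$ hops. A better route that is slightly longer can remain almost unused forever, although its price is always far below what they pay.

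**Organization of the paper.** Sec. 2 defines the model and Sec. 3 gives the results. Sec. 4 discusses earlier work. Sec. 5 describes one round, and Sec. 6 explains the parameters. Appendix A proves convergence. Appendices B and C prove the lower bounds.

## 2 The statement of the problem

**Multi-commodity flow.** A directed multigraph has $m\ge2$ edges with capacities $c(e)$. Agent $i\in\{1,\dots,k\}$ has a demand $d_i$ and a set $\mathcal P_i$ of paths from its source to its sink. Its flow $f_i$ is $d_i$ times a convex combination of the incidence vectors $\mathbf 1_A$, $A\in\mathcal P_i$. The load of an edge and the congestion are
$$\ell(e)=\sum_i f_i(e)/c(e),\qquad |f|=\max_e\ell(e).$$
We write $\mathrm{OPT}_H$ for the least congestion achievable using paths of at most $H$ edges.

**Billboard model.** Rounds are synchronous. Each edge posts the price
$$p(e)=\exp(\eta\,\ell(e))/c(e).$$
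All agents then simultaneously replace $f_i$ by a flow $y$ that minimizes $p\cdot y$ subject to
$$\gamma f_i(e)\ \le\ y(e)\ \le\ (1+\beta)\max\{f_i(e),\ \delta c(e)\}\qquad\text{for all } e. \tag{1}$$
Here $0<\beta\le 1/100$ and $0<\gamma,\delta<1$. We call $\delta c(e)$ the *floor* of $e$. An agent *saturates* $e$ if it attains the upper limit. A *run* is any sequence of flows generated in this way.

**Complexity measures.** The convergence time is the first round from which the congestion always meets the stated bound. The notation $\tilde O$ hides powers of $1/\epsilon$ and of logarithms of the size of the instance.

**Notation 2.1** Throughout,
$$B=1+\beta,\qquad \alpha=1-\gamma,\qquad R=\frac{\ln B}{\ln(1/\gamma)},\qquad N=\frac{R+1}{\beta}.$$
The parameters are *$C$-fine* if $\eta\beta\le1/100$, $\eta\ge C\ln N$ and $\delta\le N^{-C}$.

## 3 Our results and techniques

For $0<\epsilon\le1/4$ and $0<\kappa<1$, put
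$$J=\left\lceil \frac{8\ln(2/\delta)}{\kappa}\right\rceil,\qquad \Delta=\frac1\eta\left(\frac{\epsilon\kappa}{400J}\right)^2. \tag{2}$$

**Theorem 3.1 (Convergence)** Let $R\ge1$ and $H\le(1-\kappa)(R+1)$. Suppose that $\eta\ge(\ln m)/\epsilon$ and $\eta(\beta+k\delta)\le\Delta/(8J)$. Choose units so that the initial congestion and $\mathrm{OPT}_H$ are at most 1. Then every run satisfies
$$|f^t|\le \mathrm{OPT}_H+3\epsilon\qquad\text{for all } t\ge \frac{2JR}{\beta\Delta}.$$

For fixed $\kappa$ and the parameters of Sec. 6, the convergence time is $\tilde O(R)$. Only the benchmark needs short paths. The agents may use paths of any length and break ties arbitrarily.

**Theorem 3.2 (A permanent trap)** For all $K\ge2$ and $0<\kappa\le1/4$ there is a $C$ with the following property. Let the parameters be $C$-fine, let $R\ge4$, and let $H\ge(1+\kappa)R+1$ be an integer. Then there is an instance with $O(R+\log N)$ edges, at most $\beta/\delta$ agents, and allowed paths of at most $H$ edges, together with an initial flow, such that
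$$\mathrm{OPT}_H\le 2/K\qquad\text{and}\qquad 0.99\le|f^t|\le1\quad\text{for all } t.$$
This holds in every run in which identical agents break ties alike. With $2H$ in place of $H$ in the conclusion, the network can be taken acyclic with all source–sink paths allowed.

**Theorem 3.3 (Symmetric and TCP-like limits)** For every $K\ge2$ there is a $C$ with the following property. Let the parameters be $C$-fine, with $R\le4$ and $\gamma\ge1/2$. Then there is an acyclic network with $O(K/\beta)$ edges, all paths allowed, and optimal congestion at most $2/K$. It has three agents, two of which have only one path. From a suitable initial flow the run is unique, and $0.99\le|f^t|\le1$ for all $t$.

Theorems 3.1 and 3.2 apply to one common choice of parameters.

**Corollary 3.4 (Threshold)** Fix $R\ge4$, an integer $H\ne R+1$, and $\epsilon\le1/10$. Take $\delta$ sufficiently small and the other parameters as in Sec. 6. Consider the instances with $m\le1/\delta$, $k\le\beta/\delta$, paths of at most $H$ edges, and initial congestion at most 1. All runs on all these instances converge to within $3\epsilon$ of the optimum if and only if $H<R+1$.

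**The upper bound.** We use the counting idea behind the anchor argument of [AK09]. In the long run an agent can saturate an edge in at most a $1/(R+1)$ fraction of the rounds. A path with fewer than $R+1$ edges is therefore often free of saturated edges.

This helps only if prices are stable. In [AK09], inertia allows every price change to be charged to a drop in potential. Without inertia, flows can oscillate forever and this charging fails. We observe instead that a slow decrease keeps an agent's *own recent flows* within its reach. If agents gain little by moving, they would gain little by moving back. Convexity then forces current prices to be close to recent ones.

**The lower bound.** We make the count tight. A cheap path has $q$ links, and each link has small side edges that are usually cheaper still. The side edges become expensive in turn, so the agent's bottleneck circulates along the path. Each large edge grows during one of every $q$ periods and shrinks during the other $q-1$.

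The main difficulty is that no adversary sets the prices. We build the clocks and price swings out of other greedy agents, and arrange that these agents, too, could be routed with low congestion.

| Reference | Agents | Asymmetry | Outcome |
|---|---|---|---|
| [AK09] | prescribed step, inertia | $R\approx4H$ | $\tilde O(H)$ rounds |
| Theorem 3.1 | fully greedy | $R\ge1$, $H\le(1-\kappa)(R+1)$ | $\tilde O(R)$ rounds |
| Theorem 3.2 | fully greedy | $R\ge4$, $H\ge(1+\kappa)R+1$ | may never converge |
| Theorem 3.3 | fully greedy | $R\le4$, $\gamma\ge1/2$, $H=O(K/\beta)$ | may never converge |

Figure 1: Speed limits and convergence.

## 4 Existing results

**Stateless algorithms with speed limits.** The model, the metric and rule (1) come from [AK09]. Awerbuch, Azar and Khandekar [AAK08] study bounded best response for load balancing. Our lower bounds concern best response without inertia. They say nothing against the specific procedure of [AK09].

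**Cooperative algorithms.** Awerbuch, Khandekar and Rao [AKR07] obtain $\tilde O(H)$ rounds from an initialized state. Stateless methods for positive linear programs appear in [AK08]. These works prescribe each agent's update.

**Equilibrium dynamics.** Fischer and Vöcking [FV05] show that best response can oscillate under stale information, and that sufficiently smooth policies converge. Fischer, Räcke and Vöcking [FRV06] obtain fast convergence by adaptive sampling. Our traps are of a different kind: they exist for arbitrarily small steps, and the most congested edge hardly moves. One component of our construction resembles the layered equilibria used in price-of-anarchy lower bounds [CV02].

**Flow control.** Chiu and Jain [CJ89] justify additive increase and multiplicative decrease for users who share a fixed bottleneck. Our results concern the choice of routes and do not conflict with theirs.

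## 5 Description of the dynamics

1. **Read** the prices $p$ and the current flow $f_i$.
2. **Compute** a cheapest flow $y$ satisfying (1).
3. **Write** $f_i\leftarrow y$.

Figure 2: One round for agent $i$.

Suppose that $\mathcal P_i$ consists of all source–sink paths of an acyclic subnetwork, as it does in our lower bounds. Then $y-\gamma f_i$ is itself a flow. So the agent keeps $\gamma f_i$ and routes $\alpha d_i$ units of *new flow* at minimum cost, subject to the capacities
$$\mathrm{room}(e)=B\max\{f_i(e),\delta c(e)\}-\gamma f_i(e)\ \ge\ (\alpha+\beta)f_i(e). \tag{3}$$

A *herd* is a group of $h$ identical agents with equal flows who break ties alike. It behaves exactly like one agent with the total demand and with $h\delta$ in place of $\delta$.

## 6 The choice of parameters

Given $R,\epsilon,\kappa$ and $\delta$, set
$$\eta=\frac{\ln(1/\delta)}{\epsilon},\qquad \beta=\frac{\Delta}{16J\eta},\qquad \gamma=B^{-1/R}.$$

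**Convergence.** The conditions of Theorem 3.1 on $\eta,\beta,\delta$ hold whenever $m\le1/\delta$ and $k\le\beta/\delta$. The quantities $J$, $1/\Delta$ and $1/\beta$ are polynomial in $\ln(1/\delta)/(\epsilon\kappa)$. Hence $1/\delta$ can be taken polynomial in $mk/(\epsilon\kappa)$.

**The threshold.** For fixed $R,\epsilon,\kappa$, the number $N$ is poly-logarithmic in $1/\delta$. So for any $C$ the parameters are $C$-fine once $\delta$ is small. If $H\neq R+1$, choose $\kappa$ small enough that the condition on $H$ in Theorem 3.1 or 3.2 holds. Taking $K=4$ proves Corollary 3.4.

**Relative error.** If all allowed paths have at most $H$ edges, one can rescale in the manner of [AK09]: halve the unit of load whenever the congestion drops to half a unit. Theorem 3.1 applies to each phase. In the last phase it gives ratio $1/(1-6\epsilon)$, for $\epsilon<1/6$. In our traps no rescaling is ever triggered.

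## Summary, conclusions and open problems

For fully greedy agents, the asymmetry proposed in [AK09] is needed, and for $R\ge4$ its critical value is $R=H-1$. Above this value, inertia and a prescribed re-routing step are both unnecessary.

We have not settled the case $H=R+1$, or the exact threshold for $R<4$. When every agent may use every path, our bounds differ by a factor of two. It also remains open how slowly greedy agents *with* inertia can converge when the asymmetry is too small.

## References

[AAK08] B. Awerbuch, Y. Azar and R. Khandekar. Fast load balancing via bounded best response. SODA, 2008.

[AK08] B. Awerbuch and R. Khandekar. Stateless distributed gradient descent for positive linear programs. STOC, 2008.

[AK09] B. Awerbuch and R. Khandekar. Greedy distributed optimization of multi-commodity flows. *Distributed Computing* 21, 2009. Constants are quoted from the draft of February 2007.

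[AKR07] B. Awerbuch, R. Khandekar and S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. SODA, 2007.

[CJ89] D.-M. Chiu and R. Jain. Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. *Computer Networks and ISDN Systems* 17, 1989.

[CV02] A. Czumaj and B. Vöcking. Tight bounds for worst-case equilibria. SODA, 2002.

[FRV06] S. Fischer, H. Räcke and B. Vöcking. Fast convergence to Wardrop equilibria by adaptive sampling methods. STOC, 2006.

[FV05] S. Fischer and B. Vöcking. Adaptive routing with stale information. PODC, 2005.

# Appendix: Proofs

## A Convergence when paths are short

### A.1 Potentials and gains

Define
$$\phi(e)=e^{\eta\ell(e)},\qquad \Phi=\sum_e\phi(e),\qquad S=\frac{\ln\Phi}{\eta}.$$
The distribution $\phi/\Phi$ has entropy at most $\ln m\le\epsilon\eta$. Therefore
$$|f|\ \le\ S\ \le\ \sum_e\frac{\phi(e)}{\Phi}\,\ell(e)+\epsilon. \tag{4}$$
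The cost of agent $i$, its scaled gain, and the normalized total gain are
$$\Gamma_i^t=p^t\cdot f_i^t,\qquad G_i^t=\frac{p^t\cdot(f_i^t-f_i^{t+1})}{\alpha},\qquad g^t=\frac{\sum_iG_i^t}{\Phi^t}.$$
Staying put is allowed, so $G_i^t\ge0$.

Let $\nu=\eta(\beta+k\delta)$, $\tau=\lfloor\ln2/\ln(1/\gamma)\rfloor$ and $T=J\tau$. From $R\ge1$ and $\beta\le1/100$ we get
$$\alpha\le\beta,\qquad \tfrac12\le\alpha\tau\le1,\qquad \tau\le R/\beta.$$

### A.2 Basic properties

**Lemma A.1** If $|f^t|\le2$, then $S^{t+1}\le S^t-\alpha g^t+8\nu\alpha$.

*Proof.* Let $z(e)$ be the change in load. By (1), $|\eta z(e)|\le2\nu\le1$.

At prices $p^t$, the flow that agent $i$ removes costs at most $\alpha\Gamma_i^t$. The flow it adds costs no more, because $G_i^t\ge0$. Hence
$$\sum_e\phi^t(e)|z(e)|\le2\alpha\sum_i\Gamma_i^t\le4\alpha\Phi^t.$$
Also $\sum_e\phi^t(e)z(e)=-\alpha g^t\Phi^t$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives $\Phi^{t+1}/\Phi^t\le1+\eta(-\alpha g^t+8\nu\alpha)$. □

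**Lemma A.2 (Looking back)** If $t-\tau\le s\le t$, then $p^t\cdot(f_i^t-f_i^s)\le G_i^t$.

*Proof.* The lower limit gives $f_i^s\le\gamma^{-\tau}f_i^t\le2f_i^t$. So the flow $\gamma f_i^t+\alpha f_i^s$ lies between $\gamma f_i^t$ and $(1+\alpha)f_i^t$, and it satisfies (1). The best response costs no more than this flow. □

Call $A\in\mathcal P_i$ *open* in round $t$ if agent $i$ saturates none of its edges in that round.

**Lemma A.3** If $A$ is open in round $t$, then $\Gamma_i^t-d_i\,p^t(A)\le G_i^t$.

*Proof.* Let $y=f_i^{t+1}$ and $y'=\gamma f_i^t+\alpha d_i\mathbf 1_A$. The flow $y'$ meets all lower limits, and all upper limits outside $A$. On $A$, the flow $y$ is strictly below the upper limits. So a small step from $y$ towards $y'$ is feasible. Optimality of $y$ gives $p^t\cdot y\le p^t\cdot y'$, which is the claim. □

**Lemma A.4** In $T$ consecutive rounds during which loads stay at most 2, a path with at most $H$ edges is open in at least $3\kappa T/4$ rounds.

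*Proof.* The quantity $\max\{f_i(e),\delta c(e)\}$ stays in $[\delta c(e),2c(e)]$. It is multiplied by $B=\gamma^{-R}$ when $e$ is saturated, and by at least $\gamma$ otherwise. If $e$ is saturated $n$ times, then $\gamma^{T-(R+1)n}\le2/\delta$. Thus
$$(R+1)n\le T+\frac{\ln(2/\delta)}{\alpha}\le T+2\tau\ln(2/\delta)\le(1+\kappa/4)T.$$
Summing over the edges, the path fails to be open in at most $(1-\kappa)(1+\kappa/4)T\le(1-3\kappa/4)T$ rounds. □

### A.3 Little progress implies near-optimality

**Lemma A.5** Consider any $T$ consecutive rounds, numbered from 0, with $S^0\le2-\Delta$. Then $S^t\le S^0+\Delta$ for $0\le t\le T$, and
$$S^T\le\max\{S^0-\Delta,\ \mathrm{OPT}_H+2\epsilon+\Delta\}.$$

*Proof.* By Lemma A.1 and induction, loads stay at most 2, and the increases of $S$ add up to at most $8\nu\alpha T\le\Delta$. Suppose $S^T>S^0-\Delta$. Then
$$\alpha\sum_{t<T}g^t\le2\Delta,\qquad |S^s-S^t|\le2\Delta\quad(0\le s,t\le T).$$
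Call a round $t<T$ *calm* if $g^t\le16\Delta$. At most $1/(8\alpha)\le\tau/4$ rounds are not calm.

Let $u$ be the last calm round, and put $\Phi=\Phi^u$ and $\rho=17\sqrt{\eta\Delta}$. For all $s,t$ we have $\Phi^t\le2\Phi$ and $\Phi^s-\Phi^t\le4\eta\Delta\Phi$. In a calm round, $\sum_iG_i^t\le32\Delta\Phi\le\rho\Phi$.

*Nearby rounds.* Let $t$ be calm and $t-\tau\le s\le t$. Sum Lemma A.2 over the agents, and use $(\sqrt a-\sqrt b)^2\le a-b+b\ln(b/a)$. This gives
$$\sum_e\Big(\sqrt{\phi^s(e)}-\sqrt{\phi^t(e)}\Big)^2\le\Phi^s-\Phi^t+\eta\sum_e\phi^t(e)\big(\ell^t(e)-\ell^s(e)\big)\le36\eta\Delta\Phi.$$
By Cauchy–Schwarz,
$$\|\phi^s-\phi^t\|_1\le\sqrt{36\eta\Delta\Phi\cdot8\Phi}\le\rho\Phi.$$
Lemma A.2 also gives $\Gamma_i^t-\Gamma_i^s\le G_i^t+|p^t-p^s|\cdot f_i^s$. Since loads are at most 2, it follows that $\sum_i(\Gamma_i^t-\Gamma_i^s)_+\le3\rho\Phi$.

*All calm rounds.* Every interval $(s+\tau/2,s+\tau]$ that ends before $u$ contains a calm round. So each calm round $s$ is joined to $u$ by at most $2J$ forward steps, each of length at most $\tau$, through calm rounds. Therefore
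$$\|\phi^s-\phi^u\|_1\le2J\rho\Phi,\qquad \sum_i(\Gamma_i^u-\Gamma_i^s)_+\le6J\rho\Phi. \tag{5}$$

*Comparison with the optimum.* Let an optimal $H$-hop flow, with loads $\ell^*\le1$, send a fraction $\lambda_{i,A}$ of demand $i$ along $A$. Define
$$E_{i,A}^s=(\Gamma_i^u-\Gamma_i^s)_++G_i^s+d_i\sum_{e\in A}|p^s(e)-p^u(e)|\ \ge0.$$
For calm $s$, (5) gives $\sum_{i,A}\lambda_{i,A}E^s_{i,A}\le9J\rho\Phi$.

By Lemma A.3, $\Gamma_i^u-d_ip^u(A)\le E_{i,A}^s$ whenever $A$ is open in round $s$. By Lemma A.4, this happens in at least $3\kappa T/4-\tau/4\ge\kappa T/2$ calm rounds. Hence
$$\Gamma_i^u-d_ip^u(A)\le\frac{2}{\kappa T}\sum_{s\text{ calm}}E_{i,A}^s.$$
Multiply by $\lambda_{i,A}$ and sum. By (2),
$$\sum_e\phi^u(e)\big(\ell^u(e)-\ell^*(e)\big)\le\frac{18J\rho}{\kappa}\,\Phi\le\epsilon\Phi.$$
Now (4) gives $S^u\le\mathrm{OPT}_H+2\epsilon$, and $S^T\le S^u+\Delta$. □

**Proof of Theorem 3.1.** Initially $S\le1+\epsilon$. Apply Lemma A.5 to consecutive blocks of $T$ rounds. At every block boundary $S\le1+2\epsilon+\Delta\le2-\Delta$, so the lemma keeps applying.

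After $\lceil1/\Delta\rceil$ blocks, $S\le\mathrm{OPT}_H+2\epsilon+\Delta$ at all boundaries. Between boundaries, $S\le\mathrm{OPT}_H+2\epsilon+2\Delta\le\mathrm{OPT}_H+3\epsilon$. Finally, $T\lceil1/\Delta\rceil\le2JR/(\beta\Delta)$. □

## B The circulating bottleneck

We prove Theorem 3.2. Exponents written $O(1)$ depend only on $K$ and $\kappa$, and $C$ is chosen last. Fineness gives $N\ge100\eta\ge C$. We also have $1/(2N)\le\alpha\le\beta$. Put
$$P=e^\eta,\quad q=\lceil(1+\kappa)R\rceil+1,\quad u=\lceil\log_B(2N^3)\rceil,\quad w=\lceil6/\kappa\rceil u,\quad \Pi=2qw.$$
Then
$$6\le q\le H,\qquad q\le\tfrac74R,\qquad w\ge24u,\qquad B^w=N^{O(1)},\qquad \gamma^{-\Pi}=N^{O(1)}.$$
Every herd has $\lfloor N^{-3}/\delta\rfloor$ members, so its floor parameter $\delta'$ lies in $[N^{-3}/2,N^{-3}]$. Define
$$\Lambda=\frac{20}{\alpha\delta'\gamma^\Pi},\qquad I=\lceil\log_{3/2}(2\Lambda)\rceil,\qquad c_T=\frac{K^{-I}}{4qK},\qquad c_\sigma=\frac{c_T}{32\Lambda N^2}.$$
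The numbers $\Lambda$, $1/c_T$ and $1/c_\sigma$ are $N^{O(1)}$. So for large $C$, an edge with capacity at least $c_\sigma$ and price at least $P$ has load at least $1/2$.

### B.1 The instance

**The victim.** One agent, the *victim*, has demand 1. Its *main route* has two consecutive edges of capacity 1. It may also use any path through a *chain* of $q$ links in series.

Each link consists of three parallel edges:

- a *large* edge of capacity $K$, which also carries a single-path agent of demand 1;
- two *side* edges of capacity $c_\sigma$.

Links and large edges $e_n$ are indexed modulo $q$. Side edges $\sigma_n$ are indexed modulo $2q$, with $\sigma_n$ in link $n$. *Window* $n$ consists of the rounds in $[nw,(n+1)w)$.

**Layers.** Layer 0 is the pair of main edges. For $1\le i\le I$, layer $i$ is a pair of consecutive edges of capacity $K^{-i}$. Each of these edges carries a *resident* agent, whose demand sets its price to $(3/2)^iP$. The resident's only other route crosses both edges of layer $i-1$.

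The route across layer $I$ is the *escape*. It costs at least $4\Lambda P$.

**Clocks and drivers.** Each side edge $\sigma$ has three private *toll* edges $O,O',D$ of capacity $c_T$, and two herds.

- The *clock* has demand $c_T/4$. Its routes are $O$, $O'$ and the escape.
- The *driver* has demand $4Nc_\sigma$. Its routes are $O$ followed by $\sigma$, the edge $D$, and the escape.

Each toll edge also has a resident, whose other route is the escape.

In *phase* $r\in\{0,\dots,\Pi-1\}$, the clock is to have flow $B\delta'c_T\gamma^r$ on $O$ and the rest on $O'$. Put $r_0=\Pi-w-u$. Choose the residents' demands so that, disregarding the driver:

- $O$ has price $o_r=\Lambda P\exp(\eta B\delta'\gamma^r)$ in phase $r$;
- $O'$ has price $o_{\Pi-1}+10P$ in phase $\Pi-1$, and hence a lower price in earlier phases;
- $D$ has price $o_{r_0}+10P$.

These demands are positive because the loads are at least $1/2$. The choice of $\Lambda$ gives $o_r-o_{r+1}\ge20P$. The choice of $c_\sigma$ ensures that the driver adds at most $P/2$ to a toll price. All toll prices are at most $2\Lambda P$, and all toll and layer loads are at most 1.

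**Connectors.** The main route and the routes of residents and herds are completed to paths by private *connector* edges, with private terminals for each resident and herd. These routes have at most five edges. Connectors have capacities so large that their prices affect none of the comparisons below. They impose no additional speed limit, since their floors are larger than those of the other edges on the route.

There are $O(R+\log N)$ edges, and $k\delta\le4qN^{-3}+O(R+\log N)\delta\le\beta$.

**The optimum.** Send the victim along the large edges, and each layer resident across the previous layer. Send the toll residents and the herds along the escape. Their total demand is at most $8qc_T$. Every load is then at most $2/K$.

### B.2 Greedy agents generate the prices

Let $F$ be the victim's flow through the chain, and let $\chi=\delta K$ be its floor on a large edge. We will maintain
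$$F\le\chi B^{w+2u}=\delta N^{O(1)}. \tag{6}$$
For large $C$, (6) has three consequences:

- The victim's load on a side edge is less than $\gamma^{qw}/(4K)$.
- Its chain flow changes each price by at most 1%.
- The main route costs between $1.9P$ and $2.1P$, and all the large edges together cost less than $P$.

Set the clock of $\sigma_n$ so that its last $w$ phases form window $n+q$. To initialize the driver, start it entirely on $D$ two periods before time 0. Run it with its clock, disregarding the victim and the escape, until time 0.

**Lemma B.1** As long as (6) has held, all loads are at most 1, and:

1. $\sigma_n$ costs at least $5P$ throughout window $n+q$;
2. $\sigma_n$ is the unique cheapest edge of its link in the rounds $[nw,(n+q)w-u)$.

*Proof.* No resident moves, because its other route is strictly more expensive.

Each herd keeps at least half its demand on $O'$ or $D$. By (3), that edge has room for all the herd's new flow, so the escape is never used. The room on the herd's route through $O$ is smaller than its new flow. So it saturates that route when the route is strictly cheaper, and sends it no new flow when the route is strictly more expensive.

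*The clock.* Before phase $\Pi-1$, the edge $O$ is more expensive than $O'$, and the clock's flow on $O$ is multiplied by $\gamma$. In phase $\Pi-1$, the edge $O$ is cheaper. The flow there is below the floor, so it returns to exactly $B\delta'c_T$. The clock therefore follows its phases.

*The driver.* Let $\tilde p$ be the price of $\sigma$ computed from the driver's load alone. If $\tilde p>2\Lambda P$, the driver prefers $D$. One round raises $\tilde p$ by at most 3%. So $\sigma$ never costs more than $3\Lambda P\le P/c_\sigma$, and its load is at most 1.

In phases $r<r_0$ the driver prefers $D$, and its load on $\sigma$ is multiplied by $\gamma$. In phases $r\ge r_0$ it saturates $\sigma$ whenever $\tilde p\le6P$. Since $\delta'B^u\ge1$, the value $\tilde p$ exceeds $6P$ by phase $r_0+u$. One round lowers $\tilde p$ by at most 1%. So $\tilde p\ge5P$ for the rest of the period and in the following phase 0. This proves claim 1.

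*The order of prices.* At a time $t$ in the range of claim 2, the driver's load on $\sigma_n$ is at most
$$\gamma^{t-(n-q+1)w}\le\gamma^{(q-1)w}\le B^{-w}\le 1/(4K).$$
So $\sigma_n$ costs at most $e^{\eta/(2K)}/c_\sigma$. For large $C$ this is below $e^{\eta/K}/K$, and hence below the price of $e_n$.

The other side edge costs at least $5P$ in window $n$. Afterwards its driver's load is at least $\frac12\gamma^{t-(n+1)w}$. This exceeds the driver's load on $\sigma_n$ by at least $\gamma^{qw}/4$, which is more than the victim contributes. This proves claim 2. □

### B.3 The victim never escapes

The *level* of a chain edge is $\log_B(x/\chi)$, where $x$ is the victim's flow on it. In one round:

- a level falls by at most $1/R$, and by exactly $1/R$ if the edge gets no new flow;
- $\max\{\text{level},0\}$ rises by at most 1;
- the level of a saturated edge rises by at least 1.

Initially the victim has no flow on the large edges, and $F=2\chi B^w$. For $0\le j<q$, give $\sigma_j$ level $jw/R-3w/4$, which is at most $w$. Put the rest of that link's flow on $\sigma_{j-q}$, which then has level at least $w$.

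**Lemma B.2** Inequality (6) always holds. At time $nw$, for every $n\ge0$:

- (a) $e_n$ and $\sigma_n$ have level at most $u$;
- (b) $\sigma_n$ has level at least $-3w/4-2u$;
- (c) $\sigma_{n-1},\dots,\sigma_{n-q+1}$ have level at least $2u$;
- (d) $\sigma_{n-q}$ has level at least $w-2u$.

*Proof.* All claims hold at time 0. Assume them up to time $nw$, and follow window $n$ round by round. Call $e_n$ and $\sigma_n$ the *gate*, and call the edges in (c) the *carriers*. Every link other than $n$ contains one carrier.

*The bound (6).* The main route has room for all of the victim's new flow, and it is cheaper than $\sigma_{n-q}$. So the new flow $\zeta$ through the chain passes entirely through the gate. By (a), $\zeta\le2\chi B^{w+u}$, which is less than $\alpha$ for large $C$.

A round replaces $F$ by $\gamma F+\zeta$. Thus the bound $F\le2\chi B^{w+u}/\alpha$, true initially, is preserved. It implies (6), so Lemma B.1 continues to apply.

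*The first $w-u$ rounds.* Let $Y$ be the victim's total flow on the gate, and let $Z$ be its flow on some carrier. Initially $Z\ge Y$. In the first round the gate has room at most $2\chi B^{u+1}$. Each carrier has room at least $\beta\chi B^{2u}$, which is more.

The carriers are the cheapest edges of their links, and a path through the carriers and the gate costs less than $P$. So the best response saturates both gate edges, and uses only carriers in the other links. Both $Y$ and $Z$ are multiplied by $\gamma$ and increased by $\zeta$. Hence $Z\ge Y$ persists.

From then on both gate edges are above their floors. The gate's room is $(\alpha+\beta)Y\le(\alpha+\beta)Z$, and the argument repeats. After $w-u$ rounds, $e_n$ has level at least $w-u$. So does every carrier.

*The last $u$ rounds.* The gate edges remain above their floors, so $\zeta\le(\alpha+\beta)Y$. Except in link $n+1$, each carrier is still the cheapest edge of its link. It therefore takes all the new flow and keeps $Z\ge Y$.

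We now check the four claims for $n'=n+1$.

*Claims (c) and (d).* Every carrier ends the window with level at least $w-2u\ge2u$. By (b), the edge $\sigma_n$ ends it with level at least
$$(-3w/4-2u)+(w-u)-u=w/4-4u\ge2u.$$

*Claim (b).* If $n'<q$, this follows from the initial level. Otherwise apply (d) at time $(n'-q)w$ to $\sigma_{n'-2q}=\sigma_{n'}$. Since that time its level has fallen by at most $qw/R\le7w/4$.

*Claim (a).* It suffices to show that both edges have level at most 0 at time $n'w-u$.

If $n'<q$, neither edge has received new flow by then. So the victim has no flow on $e_{n'}$, and $\sigma_{n'}$ has level $-3w/4+u/R\le0$.

If $n'\ge q$, neither edge has received new flow since time $(n'-q+1)w$. By (6), their levels are at most
$$w+2u-\frac{(q-1)w-u}{R}\ \le\ 3u-\kappa w\ \le\ 0.$$
This is where $q-1\ge(1+\kappa)R$ is needed. □

**Proof of Theorem 3.2.** By Lemma B.2, the main edges always have load $1-F\ge0.99$. By Lemma B.1, no load exceeds 1.

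For the last statement, precede each chain edge by its own conn
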